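# Reliable Facility Location under Correlated Disruptions: Approximability and the Computational Value of Covariates

Claude

*Autonomous unpublished manuscript*

We study the metric uncapacitated reliable facility location (RFL) problem when disruptions and demands are correlated through a covariate, such as the type or position of a hazard. Given the covariate, facilities fail independently of one another and of demand. For an explicitly given model whose covariate takes $K$ values, we obtain a deterministic polynomial-time algorithm with approximation ratio $\ln K+O(\ln\ln K)$, regardless of the network size. With $K$ part of the input, the leading constant is optimal unless P = NP. The guarantee depends only on how the covariate *ranks* the facilities by reliability, and it is below 17 when the ranking never changes. We then consider historical data with bounded demands, allowing time and samples polynomial in the ratio $\lambda$ of the total penalty to the cheapest fixed cost. If the covariate is recorded, the ratio $(1+o(1))\ln K$ remains attainable. If it is not, knowing the rankings still gives a ratio that depends only on them. This yields constant-factor designs from raw data for common-ranking models and for a single planar hazard with gradually decaying impact. If the rankings are unknown as well, a ratio of $\log_2\lambda/(3\log_2 2K)$ would give an efficient algorithm for learning juntas, a long-standing open problem.

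*Key words:* facility location, correlated disruptions, covariate information, approximation algorithms, data-driven optimization

## 1. Introduction

Facilities rarely fail one at a time. A flood, a storm or a grid outage takes out several sites together and changes demand in the same period. Which sites are safe depends on the event: a warehouse that is a good backup in a flood may be useless in a tornado. A firm must nevertheless choose one network for all of these events.

The reliable facility location (RFL) problem formalizes this choice (Snyder and Daskin 2005, Cui et al. 2010). Shen et al. (2025) study it when the joint law of disruptions and demands is known only through data. They seek a method that is both computationally efficient and provably good out of sample. They express the operating cost through joint failure probabilities, build an estimator on this expression, and extend it to data labeled by a covariate. Their optimization problem is NP-hard, and their algorithm has no polynomial bound on its running time. They also leave continuous covariates open.

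Two questions follow. How good a design can be computed in polynomial time under correlated disruptions? And does recording the covariate help at all? The design is fixed before the covariate is realized, so its cost is determined by the law of disruptions and demands alone. The labels therefore appear to be redundant.

We address both questions for metric transportation costs. Our main results are as follows.

- **An algorithm governed by rankings.** If a few orderings of the facilities describe their relative reliability under every covariate value, then the problem has a small approximation ratio (Theorem 1). For explicitly given models, the ratio is $\ln K+O(\ln\ln K)$ with $K$ covariate values and below 17 under a common ranking. It is $(1+o(1))\,m\ln\Lambda$ for a covariate in the $m$-dimensional unit ball with $\Lambda$-Lipschitz log hazards, where $m$ is fixed and $\Lambda\to\infty$.

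- **Matching hardness.** With $K$ and $\Lambda$ part of the input, neither leading constant can be improved unless P = NP (Theorem 2).

- **Guarantees from data.** Suppose that demands are bounded and the optimal cost is at least the cheapest fixed cost. With a recorded $K$-valued covariate, the ratio is preserved up to a factor $1+\varepsilon$ by a sample whose size is polynomial in $K$, $1/\varepsilon$ and a penalty ratio $\lambda$ (Theorem 3). Without the covariate, the rankings alone give a ratio independent of $K$, $\lambda$ and the network size (Theorem 4). No model is fitted, and a single common ranking need not even be known.

- **The computational value of covariates.** If neither the covariate nor the rankings are available, a ratio of $\log_2\lambda/(3\log_2 2K)$ is as hard as learning juntas of $\log_2K$ variables (Theorem 5). Subject to the hardness of that problem, erasing the labels can make the attainable ratio exponentially worse.

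### 1.1. Related Literature

Correlated disruptions have been treated by continuum approximation (Li and Ouyang 2010), moment-based robust models (Lu et al. 2015, Li et al. 2022) and data-driven robust models (Xie 2020, Shen et al. 2025). These works do not bound the loss of a polynomial-time algorithm against the true optimum.

Among approximation algorithms, Shen et al. (2011) obtain ratio 4 for independent disruptions with a common probability. Fault-tolerant facility location prescribes a number of backups for each customer (Swamy and Shmoys 2008, Byrka et al. 2010). A finite list of deterministic scenarios is a case of multicommodity facility location, for which Ravi and Sinha (2010) give a logarithmic ratio. Our model can have exponentially many scenarios for each covariate value. With one customer and one distance, it resembles a covering integer program with $K$ rows, where ratios of the form $\ln K+O(\ln\ln K)$ are known (Chekuri and Quanrud 2019). A network has a row for every covariate value, customer and distance, and our main task is to remove the last two from the ratio.

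Several of our tools have earlier sources. The valid inequalities adapt the knapsack-cover method of Carr et al. (2000), and the passage from weights to rankings follows Chakrabarty et al. (2010). The rounding is a form of quasi-uniform sampling (Varadarajan 2010, Chan et al. 2012, Bansal and Pruhs 2016), combined with the radius tripling of Shmoys et al. (1997). Section 5.1 uses the budget enumeration of Chekuri and Khanna (2005) and approximate dual separation (Karmarkar and Karp 1982). It is known that juntas can be encoded as mixtures of product distributions (Feldman et al. 2008, Chen and Moitra 2019). We show that even a crude facility design for such a mixture exposes a relevant variable.

### 1.2. Organization and Notation

Section 2 presents the model and Section 3 the algorithm. Section 4 gives lower bounds and finite sample guarantees. Section 5 treats data without covariates, and Section 6 concludes. Proofs are in the appendix.

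*Notation.* For a vector $y$ and a set $S$, let $y(S)=\sum_{j\in S}y_j$. The incidence vector of $S$ is $\mathbf 1_S$, and $\mathbb I\{\cdot\}$ is an indicator. A *prefix* of a linear order is an initial segment of it.

## 2. Reliable Facility Location Model with Covariates

Let $\mathcal I$ be a set of $I$ customers and $\mathcal J$ a set of $J$ candidate facilities. They lie in a metric space with distance $d$, and several may share a location. Opening facility $j$ costs $f_j\ge0$. Its random state is $\xi_j=1$ if it is operational and $\xi_j=0$ otherwise. Customer $i$ has a random demand $D_i\ge0$ with finite mean, and each lost unit costs $\pi_i\ge0$. The problem is

$$z^\star:=\min_{X\subseteq\mathcal J}Z(X),\qquad Z(X):=f(X)+\mathbb E\sum_{i\in\mathcal I}D_i\min\Big\{\pi_i,\ \min_{j\in X:\,\xi_j=1}d_{ij}\Big\}.\tag{RFL}$$

A random covariate $c$ takes values in a set $\mathcal C$, whose elements we call *regimes*. Throughout, the states $\xi_1,\dots,\xi_J$ and the vector $D$ are mutually independent given $c$. Every joint law admits such a covariate, namely $c=\xi$. The results are strongest when a simpler one exists.

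### 2.1. Preliminaries

Define

$$q_j(c):=\mathbb P\{\xi_j=0\mid c\},\qquad Q_c(S):=\prod_{j\in S}q_j(c),\qquad B_i(r):=\{j\in\mathcal J:d_{ij}\le r\}.$$

For $r<\pi_i$, the unit cost of customer $i$ exceeds $r$ exactly when every facility in $X\cap B_i(r)$ fails. Integrating over $r$ gives the following form of lemma 2 of Shen et al. (2025):

$$Z(X)=f(X)+\sum_{i\in\mathcal I}\int_0^{\pi_i}\mathbb E\big[D_i\,Q_c(X\cap B_i(r))\big]\,dr.\tag{1}$$

An instance is *explicit* if $\mathcal C=\{1,\dots,K\}$ and the network data, the probabilities $q_j(k)$ and the weights $w_{ki}:=\mathbb E[D_i\mathbb I\{c=k\}]$ are given as rational numbers.

We use the following standard consequence of the ellipsoid method.

**Lemma 1 (Partial Separation, Grötschel et al. 1988, Chapter 6).** *Consider a family of rational linear inequalities of polynomial encoding length in polynomially many variables. Suppose that a polynomial-time test, given a point, either returns a violated member of the family or accepts the point. Then in polynomial time one can find either an accepted point or a subfamily of polynomial size that has no solution.*

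An accepted point need not satisfy the whole family. One simply runs the ellipsoid method until the first acceptance, as in Carr et al. (2000).

### 2.2. Our Approach

We measure correlation by the number of rankings needed to describe which facilities are the more reliable ones.

**Definition 1 (Ranking System).** Let $v$ and $\kappa$ be positive integers. A collection of $W$ linear orders on $\mathcal J$ is a *$(W,v,\kappa)$-ranking system* if, for every regime $c$ and facility $j$, some union $U$ of at most $v$ prefixes of these orders satisfies

$$\{l:q_l(c)\le q_j(c)\}\ \subseteq\ U\ \subseteq\ \{l:q_l(c)^\kappa\le q_j(c)\}.\tag{2}$$

The set on the left of (2) is a *level set*. The definition places no restriction on the law of the covariate or on how demand depends on it.

**Proposition 1 (Examples of Ranking Systems).**

*(i) Finite covariates. An explicit instance has a $(W,1,1)$-ranking system, computable in polynomial time, where $W\le K$ is the largest number of pairwise non-nested level sets.*

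*(ii) Common ranking. If one order sorts the facilities by nondecreasing $q_j(c)$ for every $c$, then it is a $(1,1,1)$-ranking system.*

*(iii) Random epicenter. Suppose that facility $j$ is at $\ell_j\in\mathbb R^2$ and $q_j(c)=\exp(-g_c(\|\ell_j-o(c)\|_2))$. Here $o(c)\in\mathbb R^2$, and $g_c\ge0$ is nondecreasing with $g_c(2t)\le\kappa g_c(t)$ for all $t\ge0$. Then the increasing and decreasing orders of the two coordinates form a $(4,4,\kappa)$-ranking system.*

*(iv) Smooth dependence. Suppose that $\mathcal C$ is a finite subset of the Euclidean unit ball of $\mathbb R^m$, that $0<q_j<1$, and that each $\ln(-\ln q_j)$ is $\Lambda$-Lipschitz. Then a $(W,1,3)$-ranking system with $W\le(1+4\Lambda)^m$ can be computed in polynomial time.*

Case (ii) allows very strong correlation. It covers the beta-binomial model used by Li and Ouyang (2010) and the nested worst-case law of Lu et al. (2015). It also covers frailty models $q_j(c)=t_j^{\,c}$ and Gaussian copulas with a common nonnegative correlation and arbitrary marginals. Case (iii) covers a hazard of random position and strength whose impact decays exponentially ($\kappa=2$) or like a Gaussian ($\kappa=4$). Case (iv) applies to the observed values of a continuous covariate, however many there are.

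## 3. Solution Algorithm

Fix a $(W,v,\kappa)$-ranking system and set

$$h:=\max\Big\{4,\Big\lceil\frac{\ln W}{4}\Big\rceil\Big\},\quad \sigma:=\frac h{h-1},\quad \mu:=\lceil\sigma\ln(Wh^2)\rceil,\quad L:=\lceil\sigma\ln h\rceil,$$

$$\alpha:=\sigma^2v\big(\mu+\kappa(L+1)\big),\qquad \rho=\rho(W,v,\kappa):=\max\{\sigma\alpha,\ 4h\}.$$

Since $\sigma^4=1+O(1/h)$ and $\ln W\le4h$, we have

$$\rho(W,v,\kappa)\le v\big(\ln W+O(\kappa\ln\ln(W+2))\big),\qquad \rho(1,1,1)=448/27<17.\tag{3}$$

The algorithm rests on a rounding result that handles all customers, distances and prefixes at once.

**Lemma 2 (Simultaneous Rounding).** *Given a rational $y\in[0,1]^J$, a deterministic polynomial-time algorithm finds $Y\subseteq\{j:y_j>0\}$ such that $f(Y)\le\sigma f^\top y$ and*

$$y(B_i(r)\cap P)\le\sigma\mu+\sigma(L+1)\,|Y\cap B_i(3r)\cap P|\tag{4}$$

*for every customer $i$, radius $r\ge0$ and prefix $P$ of one of the $W$ orders.*

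The idea is to sample facilities independently and let each facility inspect its predecessors, nearest first, in each order. A maximal inequality controls all radii together, so the union bound runs only over the $W$ orders. Facilities that see too few sampled predecessors are rounded again with larger weights.

Next we linearize the joint failure probabilities. Let $\theta:=1-1/(4J)$. For a regime $c$, let $a_j=a_j(c)$ be the least integer $a\ge0$ with $\theta^a\le q_j(c)$. Put $a_j=\infty$ if $q_j(c)=0$, with $\theta^\infty=0$. Since $\theta^J\ge3/4$,

$$\theta^{a(S)}\le Q_c(S)\le\tfrac43\,\theta^{a(S)}\qquad\text{for all }S\subseteq\mathcal J.\tag{5}$$

Let $A(c)$ be one plus the sum of the finite $a_j(c)$. For $B,V\subseteq\mathcal J$ and an integer $b\ge1$, define

$$\Gamma_c(x;B,V,b):=\theta^{a(V\cap B)+b-1}\Big(1-\sum_{j\in B\setminus V}\min\{a_j/b,1\}\,x_j\Big).$$

This function is affine and nonincreasing in $x$.

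**Lemma 3 (Valid Inequalities).** *For every design $X$, we have $\Gamma_c(\mathbf 1_X;B,V,b)\le Q_c(X\cap B)$.*

A fractional point $x\in[0,1]^J$ is converted into a design as follows.

1. Set $V(x):=\{j:\alpha x_j\ge1\}$.
2. Set $y_j:=\alpha x_j$ outside $V(x)$ and $y_j:=0$ on $V(x)$. Obtain $Y$ from Lemma 2.
3. Return $X:=V(x)\cup Y$.

These steps use the rankings but not the failure probabilities. Even so, the output is good in every regime.

**Proposition 2 (One Design for All Regimes).** *The design $X$ satisfies $f(X)\le\sigma\alpha f^\top x$. For every regime $c$, customer $i$ and radius $r$,*

$$Q_c(X\cap B_i(3r))\le\frac{4h}3\max\Big\{0,\ \max_{1\le b\le A(c)}\Gamma_c(x;B_i(r),V(x),b)\Big\}.\tag{6}$$

For an explicit instance, we obtain $x$ from the following relaxation. It has a variable $\gamma_{kB}$ for each regime $k$ and each distinct ball $B=B_i(r)$, and all variables lie in $[0,1]$:

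$$\begin{aligned}\min\quad& f^\top x+\sum_{k,i}w_{ki}\int_0^{\pi_i}\gamma_{k,B_i(r)}\,dr\\ \text{s.t.}\quad&\gamma_{kB}\ge\Gamma_k(x;B,V,b)\qquad\forall k,\ B,\ V\subseteq\mathcal J,\ 1\le b\le A(k).\end{aligned}\tag{LP}$$

By Proposition 2, it suffices to generate the constraints with $V=V(x)$ at the current point.

**Theorem 1 (Approximation Guarantee).** *Given an explicit metric instance and a $(W,v,\kappa)$-ranking system, a deterministic polynomial-time algorithm finds $X$ with $Z(X)\le\rho(W,v,\kappa)\,z^\star$.*

In the four cases of Proposition 1, the ratio is respectively $\ln K+O(\ln\ln(K+2))$, below 17, $O(\kappa)$, and $(1+o(1))\,m\ln\Lambda$ for fixed $m$ as $\Lambda\to\infty$.

The theorem also applies to the estimator of Shen et al. (2025, definition 2) when costs are metric. In their notation, that estimator is a nonnegative constant plus the operating cost in (1), with one deterministic regime per sample and $w_{ni}=(\widehat\zeta_{i,1-\epsilon_N}-\widehat\zeta_i^{\,n})^+/N$. Their model thus admits ratio $\ln N+O(\ln\ln N)$.

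## 4. Performance Guarantees

We first show that the dependence on the covariate is asymptotically optimal, and then replace the explicit instance by data.

### 4.1. Optimality of the Ratio

**Theorem 2 (Hardness).** *Fix $\varepsilon>0$ and assume P $\ne$ NP. The following hold for explicit instances, even with one customer.*

*(i) No algorithm running in time polynomial in the input size has ratio $(1-\varepsilon)\ln K$ for all large $K$.*

*(ii) For each fixed $m$, no such algorithm has ratio $(1-\varepsilon)\,m\ln\Lambda$ for all large $\Lambda$ on the instances of Proposition 1(iv).*

Both parameters grow with the input here. The theorem does not determine the best ratio for a fixed $K$.

### 4.2. Finite Sample Guarantees

The data-driven results use the following condition.

**Assumption 1.** Each $D_i$ is at most a known number $\bar D_i$, and $z^\star\ge f_{\min}:=\min_jf_j>0$.

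For positive fixed costs, the bound on $z^\star$ holds whenever an optimal design opens a facility. Define the *penalty ratio* $\lambda:=\sum_i\bar D_i\pi_i/f_{\min}$.

Given independent samples $(c^n,D^n,\xi^n)$, $n=1,\dots,N$, form an explicit instance on the observed regimes with weights $\widehat w_{ki}:=N^{-1}\sum_nD_i^n\mathbb I\{c^n=k\}$. If the functions $q_j$ are unknown, use the observed failure frequencies within each regime. If they are known, use their values, which we take to be rational. Let $\widehat X$ be the output of Theorem 1 on this instance.

**Theorem 3 (Recorded Covariates).** *Let Assumption 1 hold and $\varepsilon,\beta\in(0,1)$. In each of the following cases, $Z(\widehat X)\le(1+6\varepsilon)\rho z^\star$ with probability at least $1-\beta$.*

*(i) There are $K$ regimes, the $q_j$ are unknown, $\rho=\rho(K,1,1)$, and $N\ge2K\lambda^2\varepsilon^{-2}\ln(4eJK/\beta)$.*

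*(ii) The set $\mathcal C$ is arbitrary, the $q_j$ are known, $\rho$ is the ratio of the ranking system used for the observed regimes, and $N\ge2\lambda^2\varepsilon^{-2}\ln(4eJ/\beta)$.*

Part (ii) and Proposition 1(iv) handle continuous covariates with a ratio that does not grow with the sample size. Part (ii) also applies to any law with $c=\xi$, in which case $W\le N$. For fixed $\varepsilon$ and $\beta$, this gives the baseline ratio $O(1+\log\lambda+\log\log(J+2))$ without any covariate information.

## 5. Extension: Data without Covariate Information

We now observe only $(D^n,\xi^n)$. The coefficients of (LP) are no longer available, because they refer to individual regimes.

### 5.1. Known Rankings

The rounding step needs only the rankings, so it remains to replace (LP). Let $e=(i,B)$ range over the customers and their distinct balls $B=B_i(r)$ with $0\le r<\pi_i$. Write $B_e=B$, and for $S\subseteq B_e$ define

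$$G_e(S):=\int_0^{\pi_i}\mathbb I\{B_i(r)=B_e\}\,dr\ \cdot\ \mathbb E\big[D_i\,\mathbb I\{\xi_j=0\ \forall j\in S\}\big].$$

Then $Z(X)=f(X)+\sum_eG_e(X\cap B_e)$. Let $\widehat G_e$ be the sample-average version of $G_e$, which needs no labels. Consider

$$\min_{x,\nu\ge0}\Big\{f^\top x+\sum_e\sum_{S\subseteq B_e}\widehat G_e(S)\nu_{eS}\ \Big|\ \sum_S\nu_{eS}=1,\ \ \sum_{S\ni j}\nu_{eS}\le x_j\ \ \forall e,j\Big\}.\tag{CLP}$$

Generating a column of (CLP) means trading the price of a set against its failure probability under an unknown mixture. The rankings reduce this search to a short list.

**Lemma 4 (Candidate Backup Sets).** *Given a $(W,v,\kappa)$-ranking system, a set $B\subseteq\mathcal J$ and rational prices $p\ge0$, one can list subsets of $B$ in polynomial time with the following property. For every $S^\circ\subseteq B$, some listed $S$ satisfies $p(S)\le18\kappa W\,p(S^\circ)$ and $Q_c(S)\le Q_c(S^\circ)$ for all regimes $c$.*

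**Theorem 4 (Unrecorded Covariates).** *Let Assumption 1 hold and $\beta\in(0,1)$. The set $\mathcal C$, the law of $(c,D)$ and the functions $q_j$ may all be unknown.*

*(i) Given a $(W,v,\kappa)$-ranking system and $N\ge\lambda^2(J+\ln(2I/\beta))/2$ samples of $(D,\xi)$, an algorithm returns $X$ with $Z(X)\le40\kappa W\rho(W,v,\kappa)\,z^\star$ with probability at least $1-\beta$.*

*(ii) Suppose that all regimes share a common but unknown ranking. Given $N\ge2J^2\lambda^2\ln(4IJ/\beta)$ samples, an algorithm returns $X$ with $Z(X)\le Cz^\star$ with probability at least $1-\beta$, where $C$ is an absolute constant.*

*Both algorithms run in time polynomial in the size of the network data and the sample.*

In the epicenter model, the rankings can be read from a map. For fixed $\kappa$, part (i) therefore gives a constant ratio without estimating any epicenter or decay curve.

### 5.2. Unknown Rankings

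A function $F:\{0,1\}^n\to\{0,1\}$ is an *$s$-junta* if it depends on at most $s$ variables. The junta problem is to identify $F$ from examples $(\omega,F(\omega))$ with $\omega$ uniform (Mossel et al. 2004). The algorithm of Valiant (2015) takes time roughly $n^{0.6s}$, and no $n^{o(s)}$-time algorithm is known.

Call an RFL algorithm *blind* if it receives only the network data, the number $K$ and samples of $(D,\xi)$.

**Theorem 5 (Computational Value of Covariates).** *Let $n\ge s\ge1$ and $\lambda$ be integers. Consider instances with one customer, $n+1$ facilities, $K=2^s$ regimes and penalty ratio $\lambda$. Suppose that a blind algorithm runs on these instances in time $T$ and, with probability at least $2/3$, achieves a ratio $\rho'$ with*

$$1\le\rho'\le\frac{\log_2\lambda}{3\log_2(2K)}.$$

*Then every $s$-junta on $n$ variables can be identified from uniform examples, with probability at least $1-\beta$, in time polynomial in $n$, $\lambda$, $T$ and $\log(1/\beta)$.*

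Consider blind algorithms with running time polynomial in $n$, $K$ and $\lambda$. A ratio of $O(\log K)$ would learn juntas of $\Theta(\sqrt{\log n})$ variables in polynomial time. Any ratio that depends only on $K$ would learn $s$-juntas in time $C_s\,n^{O(1)}$, with an exponent independent of $s$.

For a concrete comparison, take $\lambda=n$ and $K\approx\log n$. With labels, Theorem 3 gives ratio $(1+o(1))\ln\ln n$. Without them, the baseline gives $O(\log n)$. A ratio of $o(\log n/\log\log n)$ would learn juntas of $\log\log n$ variables in polynomial time.

## 6. Conclusion

Correlated disruptions can be handled efficiently in metric RFL when they rank the facilities in few ways, however strong the correlation is. With $K$ explicit regimes and $K$ part of the input, the approximation threshold is $(1+o(1))\ln K$. Recording the covariate does not change the optimal design, but it changes what can be computed efficiently, unless juntas are easy to learn.

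The algorithms use the ellipsoid method, and we have not optimized their constants or tested them numerically. The constant ratio for spatial hazards does not cover sharp footprints or many simultaneous epicenters. These models, facility capacities, and the factor $W$ in Theorem 4 are directions for future research.

## References

Bansal N, Pruhs K (2016) Weighted geometric set multi-cover via quasi-uniform sampling. *J. Comput. Geom.* 7(1):221–236.

Byrka J, Srinivasan A, Swamy C (2010) Fault-tolerant facility location: A randomized dependent LP-rounding algorithm. *Proc. IPCO*, 244–257.

Carr RD, Fleischer LK, Leung VJ, Phillips CA (2000) Strengthening integrality gaps for capacitated network design and covering problems. *Proc. SODA*, 106–115.

Chakrabarty D, Grant E, Könemann J (2010) On column-restricted and priority covering integer programs. *Proc. IPCO*, 355–368.

Chan TM, Grant E, Könemann J, Sharpe M (2012) Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. *Proc. SODA*, 1576–1585.

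Chekuri C, Khanna S (2005) A polynomial time approximation scheme for the multiple knapsack problem. *SIAM J. Comput.* 35(3):713–728.

Chekuri C, Quanrud K (2019) On approximating (sparse) covering integer programs. *Proc. SODA*, 1596–1615.

Chen S, Moitra A (2019) Beyond the low-degree algorithm: Mixtures of subcubes and their applications. *Proc. STOC*, 869–880.

Cui T, Ouyang Y, Shen ZJM (2010) Reliable facility location design under the risk of disruptions. *Oper. Res.* 58(4):998–1011.

Dinur I, Steurer D (2014) Analytical approach to parallel repetition. *Proc. STOC*, 624–633. Full version arXiv:1305.1979.

Feldman J, O'Donnell R, Servedio RA (2008) Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.* 37(5):1536–1564.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer).

Karmarkar N, Karp RM (1982) An efficient approximation scheme for the one-dimensional bin-packing problem. *Proc. FOCS*, 312–320.

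Li X, Ouyang Y (2010) A continuum approximation approach to reliable facility location design under correlated probabilistic disruptions. *Transportation Res. Part B* 44(4):535–548.

Li Y, Li X, Shu J, Song M, Zhang K (2022) A general model and efficient algorithms for reliable facility location problem under uncertain disruptions. *INFORMS J. Comput.* 34(1):407–426.

Lu M, Ran L, Shen ZJM (2015) Reliable facility location design under uncertain correlated disruptions. *Manufacturing Service Oper. Management* 17(4):445–455.

Mossel E, O'Donnell R, Servedio RA (2004) Learning functions of $k$ relevant variables. *J. Comput. System Sci.* 69(3):421–434.

Ravi R, Sinha A (2010) Approximation algorithms for multicommodity facility location problems. *SIAM J. Discrete Math.* 24(2):538–551.

Shen H, Xue M, Shen ZJM (2025) Data-driven reliable facility location design. *Management Sci.*

Shen ZJM, Zhan RL, Zhang J (2011) The reliable facility location problem: Formulations, heuristics, and approximation algorithms. *INFORMS J. Comput.* 23(3):470–482.

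Shmoys DB, Tardos É, Aardal K (1997) Approximation algorithms for facility location problems. *Proc. STOC*, 265–274.

Snyder LV, Daskin MS (2005) Reliability models for facility location: The expected failure cost case. *Transportation Sci.* 39(3):400–416.

Swamy C, Shmoys DB (2008) Fault-tolerant facility location. *ACM Trans. Algorithms* 4(4):51.

Valiant G (2015) Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM* 62(2):13.

Varadarajan K (2010) Weighted geometric set cover via quasi-uniform sampling. *Proc. STOC*, 641–648.

Xie W (2020) Tractable reformulations of two-stage distributionally robust linear programs over the type-∞ Wasserstein ball. *Oper. Res. Lett.* 48(4):513–523.

## Appendix: Proofs of Statements

### EC.1. Proof of Proposition 1

(i) There are at most $KJ$ level sets, and those of one regime form a chain under inclusion. Hence $W\le K$. By Dilworth's theorem, the level sets split into $W$ chains, which can be found by bipartite matching. The sets of a chain are prefixes of a single linear order.

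(ii) Every level set is a prefix of the common order.

(iii) Fix $c$ and $j$. Let $t$ be the least distance from $o(c)$ to a member of the level set of $j$, so that $g_c(t)\ge-\ln q_j(c)$. Take
$$U:=\{l:\|\ell_l-o(c)\|_\infty\ge t/2\}.$$
This is a union of four prefixes. It contains the level set because $\|\cdot\|_\infty\ge\|\cdot\|_2/2$. For $l\in U$, we have $-\kappa\ln q_l(c)\ge\kappa g_c(t/2)\ge g_c(t)$, which gives (2).

(iv) Greedily choose a maximal subset of $\mathcal C$ with pairwise distances above $1/(2\Lambda)$. By a volume comparison, it has at most $(1+4\Lambda)^m$ points. For each chosen $c'$, sort the facilities by nondecreasing $q_j(c')$.

Any regime $c$ is within $1/(2\Lambda)$ of some chosen $c'$, so $-\ln q_l(c)$ and $-\ln q_l(c')$ differ by a factor of at most $e^{1/2}$. Let $U$ be the shortest prefix of the order of $c'$ that contains the level set of $j$ in regime $c$. Its last element $j'$ belongs to that level set. For $l\in U$,
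$$-\ln q_l(c)\ge e^{-1}\big(-\ln q_{j'}(c)\big)\ge\tfrac13\big(-\ln q_j(c)\big).\qquad\square$$

### EC.2. Proof of Lemma 2

*Step 1: Sampling.* For each order $u$ and facility $j$, list $j$ and its predecessors in order $u$ by nondecreasing distance from $j$. Given $R\subseteq\mathcal J$, call the list $(u,j)$ *deficient* if some initial segment $E$ satisfies
$$y(E)>\mu+L|R\cap E|.$$

Let $R$ contain each $l$ independently with probability $y_l$. Since $e^{-L/\sigma}\le1/h=1-1/\sigma$,
$$\mathbb E\,e^{(y_l-L\mathbb I\{l\in R\})/\sigma}=e^{y_l/\sigma}\big(1-y_l(1-e^{-L/\sigma})\big)\le e^{y_l/\sigma}(1-y_l/\sigma)\le1.$$
Thus $\exp((y(E)-L|R\cap E|)/\sigma)$ is a nonnegative supermartingale as $E$ grows along a list, and it starts at 1. By the maximal inequality for such processes, each list is deficient with probability at most $e^{-\mu/\sigma}\le1/(Wh^2)$.

Define
$$\Psi(R):=f(R)+\sigma h\sum_jf_jy_j\,\big|\{u:(u,j)\text{ is deficient}\}\big|.$$
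Then $\mathbb E\Psi(R)\le(1+\sigma/h)f^\top y=\sigma f^\top y$.

After any set of sampling decisions is fixed, the probability that a list is deficient can be computed exactly by dynamic programming. The state is the position in the list and the number of sampled facilities so far. The method of conditional expectations therefore finds, in polynomial time, a set $R\subseteq\{j:y_j>0\}$ with $\Psi(R)\le\sigma f^\top y$.

*Step 2: Recursion.* Call $j$ *bad* if one of its lists is deficient, and *good* otherwise. Let $H$ be the set of bad $j$ with $hy_j\ge1$. Put $y'_j:=hy_j$ for bad $j\notin H$, and $y'_j:=0$ otherwise. Apply the algorithm to $y'\in[0,1]^J$ to obtain $Y'$, and return $Y:=R\cup H\cup Y'$. On the zero vector, return $\emptyset$.

Every coordinate that stays positive is multiplied by $h$. The recursion depth and the sizes of all numbers are therefore polynomial in the encoding length of $y$. We prove the claims by induction on the depth. For the cost,
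$$f(Y)\le f(R)+h\sum_{j\in H}f_jy_j+\sigma f^\top y'\le\Psi(R)\le\sigma f^\top y.$$

*Step 3: Coverage.* Let $S:=B_i(r)\cap P$, where $P$ is a prefix of order $u$, and let $n:=|Y\cap B_i(3r)\cap P|$.

Suppose that $S$ has a good element, and let $j$ be its last good element in order $u$. Let $E$ consist of the members of list $(u,j)$ within distance $2r$ of $j$. This is an initial segment of the list. By the triangle inequality, it contains every good element of $S$ and lies in $B_i(3r)\cap P$. Since $j$ is good, the good elements of $S$ have total weight at most $y(E)\le\mu+Ln$.

Next, $y(S\cap H)\le|S\cap H|\le n$. The remaining elements of $S$ have weight $y'(S)/h$, which is at most $\sigma(\mu+(L+1)n)/h$ by induction. Adding the three bounds and using $1+\sigma/h=\sigma$ gives (4). $\square$

### EC.3. Proofs of Lemma 3 and Proposition 2

*Lemma 3.* If the sum in $\Gamma_c(\mathbf 1_X;B,V,b)$ is at least 1, then $\Gamma_c\le0$. Otherwise no term with $j\in X$ is truncated, and integrality gives $a((X\cap B)\setminus V)\le b-1$. Hence $a(X\cap B)\le a(V\cap B)+b-1$, and (5) yields
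$$\Gamma_c\le\theta^{a(X\cap B)}\le Q_c(X\cap B).\qquad\square$$

*Proposition 2.* Write $V=V(x)$. The cost bound follows from $f(V)\le\alpha\sum_{j\in V}f_jx_j$ and Lemma 2.

Fix $c$, $B=B_i(r)$ and $B^+=B_i(3r)$, and put
$$M(b):=\sum_{j\in B\setminus V}\min\{a_j/b,1\}\,x_j.$$
We claim that
$$M(b)\ge1/\sigma\quad\Longrightarrow\quad a(Y\cap B^+)\ge b.\tag{EC.1}$$

For an integer $t\ge1$, let $S_t:=\{l\in B\setminus V:a_l\ge t\}$ and $n_t:=|\{l\in Y\cap B^+:\kappa a_l\ge t\}|$. If $S_t$ is nonempty, choose $j\in S_t$ with the largest $q_j(c)$, and take $U$ from (2). Then $S_t\subseteq U$. Every $l\in U$ satisfies
$$\theta^{\kappa a_l}\le q_l(c)^\kappa\le q_j(c)<\theta^{t-1},$$
so $\kappa a_l\ge t$. Applying (4) to each of the at most $v$ prefixes that form $U$ gives
$$y(S_t)\le v\sigma\big(\mu+(L+1)n_t\big).$$
This also holds when $S_t$ is empty. Summing over $t=1,\dots,b$,
$$\alpha bM(b)=\sum_{t=1}^by(S_t)\le v\sigma\big(\mu b+(L+1)\kappa\,a(Y\cap B^+)\big).$$
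If $M(b)\ge1/\sigma$, the left side is at least $v\sigma(\mu+\kappa(L+1))b$. This proves (EC.1).

If $M(A(c))\ge1/\sigma$, then $a(Y\cap B^+)$ exceeds the sum of all finite $a_j$. Thus $Y\cap B^+$ contains a facility with $q_j(c)=0$, and (6) holds.

Otherwise, let $b\le A(c)$ be the least positive integer with $M(b)<1/\sigma$. Then $a(Y\cap B^+)\ge b-1$ by (EC.1), and $1-M(b)>1/h$. Since $Y$ and $V$ are disjoint, (5) gives
$$Q_c(X\cap B^+)\le\tfrac43\theta^{a(V\cap B)+b-1}\le\tfrac{4h}3\,\Gamma_c(x;B,V,b).\qquad\square$$

### EC.4. Proof of Theorem 1

For a trial value $z$, add to (LP) the constraint that the objective is at most $z$. Accept a point if it satisfies this constraint, the variable bounds, and all constraints with $V=V(x)$.

There are at most $I(J+1)$ balls. Each finite $a_j(k)$ is at most $1+4J\ln(1/q_j(k))$, which is polynomial in the input length. So the test runs in polynomial time, and all coefficients have polynomial length.

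If $z\ge z^\star$, Lemma 3 shows that an optimal design $X^\star$, with $\gamma_{kB}=Q_k(X^\star\cap B)$, satisfies the entire family. Lemma 1 must then return an accepted point.

Let $\Delta$ be the product of all input denominators. By (1), every $Z(X)$ is a multiple of $1/\Delta$. Bisect over these multiples between $-1/\Delta$ and $Z(\emptyset)$, keeping an unsuccessful lower end and a successful upper end. An unsuccessful value is below $z^\star$. Hence we finish with an accepted point whose objective is at most $z^\star$.

Round its $x$. By Proposition 2,
$$\int_0^{\pi_i}Q_k(X\cap B_i(r))\,dr=3\int_0^{\pi_i/3}Q_k(X\cap B_i(3r))\,dr\le4h\int_0^{\pi_i}\gamma_{k,B_i(r)}\,dr.\tag{EC.2}$$
Multiply by $w_{ki}$, sum, and add $f(X)\le\sigma\alpha f^\top x$. This gives $Z(X)\le\rho z^\star$. $\square$

### EC.5. Proof of Theorem 2

Dinur and Steurer (2014, corollary 1.5) prove that, for every $\delta>0$, it is NP-hard to approximate set cover within $(1-\delta)\ln n$, where $n$ is the size of the instance. Take such an instance, and duplicate elements until there are exactly $n$. Let $\tau\le n$ be the size of a smallest cover.

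Create one customer with unit demand and penalty $2n^3$. For each set, create a facility at the customer's location with unit fixed cost. The covariate is uniform on the $K=n$ elements. Put $q_j(k)=n^{-4}$ if set $j$ contains element $k$, and $q_j(k)=1-1/(2n)$ otherwise.

A cover has operating cost at most $2/n$, so $z^\star\le(1+2/n)\tau$. Any other design has operating cost at least $2n^2(1-1/(2n))^n\ge n^2$. For large $n$, a design within a factor $(1-\varepsilon/2)\ln n$ of optimal is therefore a cover of size at most $(1-\varepsilon/4)\tau\ln n$. This proves (i).

For (ii), place the regimes on a rational grid in the unit ball with spacing $\Omega(n^{-1/m})$. The two values of $\ln(-\ln q_j)$ differ by $O(\ln n)$. The Lipschitz condition thus holds with some $\Lambda=\Theta(n^{1/m}\ln n)$. Then $m\ln\Lambda=(1+o(1))\ln n$, and the same argument applies. $\square$

### EC.6. Proof of Theorem 3

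Let $\Pi:=\lambda f_{\min}$. Let $\widetilde Z$ be the objective with empirical weights and true failure probabilities. By (1), $\widetilde Z(X)-f(X)$ is an average of $N$ independent variables in $[0,\Pi]$ with mean $Z(X)-f(X)$.

Apply Hoeffding's inequality to each $X$ with failure probability $\beta J^{-|X|}/(2e)$. These probabilities sum to at most $\beta/2$, because $\sum_XJ^{-|X|}=(1+1/J)^J\le e$. Outside these events, for all $X$,
$$|\widetilde Z(X)-Z(X)|\le\Pi(|X|+1)\sqrt{\frac{\ln(4eJ/\beta)}{2N}}\le\frac\varepsilon2f_{\min}(|X|+1).$$

In case (ii), the objective $\widehat Z$ given to the algorithm is $\widetilde Z$. In case (i), condition on the observed covariates, and let $N_k$ count the samples in regime $k$. With probability at least $1-\beta/2$, every observed failure frequency in regime $k$ is within $\sqrt{\ln(4JK/\beta)/(2N_k)}$ of $q_j(k)$. Two products of numbers in $[0,1]$ differ by at most the sum of the differences of their factors. With $\sum_k\sqrt{N_k}\le\sqrt{KN}$, this gives
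$$|\widehat Z(X)-\widetilde Z(X)|\le\Pi|X|\sum_{k:N_k>0}\frac{N_k}N\sqrt{\frac{\ln(4JK/\beta)}{2N_k}}\le\frac\varepsilon2f_{\min}|X|.$$

In both cases, $|\widehat Z(X)-Z(X)|\le\varepsilon(f(X)+f_{\min})$ for all $X$. Since $f_{\min}\le z^\star$, we have $\min_X\widehat Z(X)\le(1+2\varepsilon)z^\star$. Theorem 1 now gives
$$Z(\widehat X)\le(1+\varepsilon)\widehat Z(\widehat X)+\varepsilon z^\star\le\big((1+\varepsilon)(1+2\varepsilon)\rho+\varepsilon\big)z^\star\le(1+6\varepsilon)\rho z^\star.\qquad\square$$

### EC.7. Proof of Lemma 4

*The list.* First list the set of all zero-price facilities in $B$. It handles every $S^\circ$ with $p(S^\circ)=0$.

Let $\tau:=\lceil\log_2(2J)\rceil$. Enumerate all positive scales $M=2^tp_j$ with $j\in B$ and $0\le t\le\tau$. For each scale, define the price classes
$$C_0:=\{j\in B:p_j\le M2^{-\tau}\},\qquad C_t:=\{j\in B:M2^{-t}<p_j\le M2^{1-t}\}\quad(1\le t\le\tau).$$
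Enumerate also all nonnegative integer vectors $(g_1,\dots,g_\tau)$ with sum at most $2\tau$. There are $\binom{3\tau}{\tau}\le8^\tau=O(J^3)$ of them.

For each scale and vector, put $\bar n_t:=\lfloor g_t2^t/\tau\rfloor$ and list the following set $S$. It contains $C_0$. For every $t\ge1$ and each of the $W$ orders, it contains the first $(\kappa+1)\bar n_t$ members of $C_t$, or all of $C_t$ if there are fewer. Its price satisfies
$$p(S)\le M+W(\kappa+1)\sum_{t\ge1}\frac{g_t2^t}\tau M2^{1-t}\le\big(1+4W(\kappa+1)\big)M\le9\kappa WM.$$

*The right candidate.* Let $p(S^\circ)>0$. Using the largest price in $S^\circ$, we see that some enumerated scale satisfies $p(S^\circ)\le M\le2p(S^\circ)$. The classes then cover $S^\circ$. With $n_t:=|S^\circ\cap C_t|$, we have $\sum_{t\ge1}n_t2^{-t}\le1$. So $g_t:=\lceil\tau n_t2^{-t}\rceil$ defines an enumerated vector, and $\bar n_t\ge n_t$. The corresponding $S$ has $p(S)\le18\kappa Wp(S^\circ)$.

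*Domination.* Fix a regime $c$ and a class $t\ge1$ in which $S^\circ\setminus S$ is nonempty. Among these omitted facilities, let $j$ have the smallest $q_j(c)$. By (2), $j$ lies in a prefix of some order all of whose members satisfy $q_l(c)^\kappa\le q_j(c)$.

Because $j$ was omitted, $(\kappa+1)\bar n_t$ members of $S\cap C_t$ precede it in that order. At least $\kappa n_t$ of them lie outside $S^\circ$. Therefore
$$Q_c\big((S\setminus S^\circ)\cap C_t\big)\le q_j(c)^{n_t}\le Q_c\big((S^\circ\setminus S)\cap C_t\big).$$
The outer inequality is trivial for a class with no omitted facility, including $C_0$. Multiplying over all classes and by $Q_c(S\cap S^\circ)$ gives $Q_c(S)\le Q_c(S^\circ)$. $\square$

### EC.8. Proof of Theorem 4

We first prove a deterministic statement. Suppose that the given orders form a $(W,v,\kappa)$-ranking system for a model, and that
$$\sum_e\max_{S\subseteq B_e}|\widehat G_e(S)-G_e(S)|\le\eta.$$
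We show how to find $X$ with
$$Z(X)\le\rho\,(36\kappa Wz^\star+3\eta+f_{\min}).\tag{EC.3}$$

*Step 1: Solving (CLP) approximately.* The dual of (CLP) maximizes $\sum_eu_e$ over $u$ and $p\ge0$, subject to
$$\sum_ep_{ej}\le f_j\quad\forall j,\qquad u_e\le\widehat G_e(S)+p_e(S)\quad\forall e,\ S\subseteq B_e.$$
Add the constraint $\sum_eu_e\ge z$. Accept a point if it satisfies all the constraints not indexed by $S$, together with those for the sets that Lemma 4 lists for $(B_e,p_e)$.

Let $X^\star$ be optimal. At an accepted point, Lemma 4 with $S^\circ=X^\star\cap B_e$ gives a listed $S$ with $G_e(S)\le G_e(S^\circ)$ and $p_e(S)\le18\kappa Wp_e(S^\circ)$. Summing the constraints for these sets yields
$$z\le\sum_eG_e(X^\star\cap B_e)+\eta+18\kappa Wf(X^\star)\le18\kappa Wz^\star+\eta.$$

Apply Lemma 1 for $z=f_{\min},2f_{\min},4f_{\min},\dots$ until it returns a subfamily with no solution. This happens at some $z\le36\kappa Wz^\star+2\eta+f_{\min}$. Keep the columns of (CLP) that correspond to this subfamily, along with the columns $S=\emptyset$. The restricted dual is feasible and has value below $z$. By duality, solving the restricted primal gives a feasible $(x,\nu)$ of value below $z$. We may truncate $x$ at 1 without losing feasibility.

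*Step 2: Rounding.* Round $x$ as in Section 3, which requires only the orders. For each $e$, the function $\Gamma_c$ is affine and nonincreasing, and $\sum_S\nu_{eS}\mathbf 1_S\le x$. Lemma 3 therefore gives, for every regime $c$ and all $V$ and $b$,
$$\Gamma_c(x;B_e,V,b)\le\sum_S\nu_{eS}\,\Gamma_c(\mathbf 1_S;B_e,V,b)\le\sum_S\nu_{eS}\,Q_c(S).$$
Insert this bound in (6), multiply by $D_i$, take expectations, and integrate as in (EC.2). We obtain
$$Z(X)\le\sigma\alpha f^\top x+4h\sum_{e,S}\nu_{eS}G_e(S)\le\rho(z+\eta),$$
which proves (EC.3).

*Part (i).* Apply Hoeffding's inequality and a union bound over the $I2^J$ pairs $(i,S)$. With probability at least $1-\beta$, every sample mean of $D_i\mathbb I\{\xi_j=0\ \forall j\in S\}$ is within $\bar D_i/\lambda$ of its expectation. We may then take $\eta=f_{\min}\le z^\star$, and (EC.3) gives the claim.

*Part (ii).* With probability at least $1-\beta$, the event of part (i) holds and every marginal failure frequency is within $\delta:=1/(2J\lambda)$ of $\bar q_j:=\mathbb Eq_j(c)$.

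Label the facilities $1,\dots,J$ in the true common order. Let $j_1,\dots,j_J$ be their order by nondecreasing observed frequency, and run the algorithm with this order. Sorting two vectors does not increase their distance in the maximum norm, so $|\bar q_{j_t}-\bar q_t|\le2\delta$ for every $t$.

Define an auxiliary model with the same law of $(c,D)$ and with $q'_{j_t}(c):=q_t(c)$. The observed order is an exact common ranking for this model. The difference $q_{j_t}(c)-q_t(c)$ does not change sign as $c$ varies, and hence
$$\mathbb E\,|q'_{j_t}(c)-q_{j_t}(c)|=|\bar q_t-\bar q_{j_t}|\le2\delta.$$
It follows that
$$\sum_e\max_S|G'_e(S)-G_e(S)|\le2J\delta\lambda f_{\min}=f_{\min}.$$

Thus (EC.3) applies to the auxiliary model with $\eta=2f_{\min}$ and $W=v=\kappa=1$. The two objectives differ by at most $f_{\min}\le z^\star$ on every design. Consequently $Z(X)\le(79\rho(1,1,1)+1)z^\star$. $\square$

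### EC.9. Proof of Theorem 5

Let $F$ be a nonconstant $s$-junta whose relevant variables lie in a set $S^\star$ of size $s$. Put $u:=(s+1)\rho'$. Then $s\le u$ and $2^{3u}\le\lambda$.

*Step 1: The instance.* Create one customer with unit demand and penalty $\lambda$. Create facilities $0,1,\dots,n$ at the customer's location, each with unit fixed cost. For a bit $b$, turn an example $(\omega,F(\omega))$ into the scenario
$$\xi_j=\omega_j\quad(j\ge1),\qquad\xi_0=F(\omega)\oplus b.$$
The states are independent given $c:=\omega_{S^\star}$, so there are $2^s$ regimes. We run the blind algorithm for both values of $b$.

For $b=1\oplus F(\mathbf 0)$, facility 0 is operational whenever all of $S^\star$ fails. The design $S^\star\cup\{0\}$ then never loses demand, so $z^\star\le s+1$. With probability at least $2/3$, the output $X$ satisfies
$$|X|+\lambda\,\mathbb P\{\text{all of }X\text{ fails}\}\le u.\tag{EC.4}$$

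*Step 2: Finding a relevant variable.* Let $S:=X\setminus\{0\}$, so $|S|\le u$. The event in (EC.4) depends on at most $|S|+s\le2u$ uniform bits. If its probability were positive, it would contribute at least $\lambda2^{-2u}\ge2^u>u$. So it has probability zero. This forces $0\in X$, and $F$ must be constant on $\{\omega:\omega_S=\mathbf 0\}$.

For $E\subseteq\{1,\dots,n\}$, let
$$\widehat F(E):=\mathbb E\big[(-1)^{F(\omega)+\sum_{j\in E}\omega_j}\big].$$
Then
$$\sum_{E\subseteq S}\widehat F(E)=\mathbb E\big[(-1)^{F(\omega)}\mid\omega_S=\mathbf 0\big]=\pm1.$$
Since $F$ is nonconstant, $|\widehat F(\emptyset)|<1$. Hence $\widehat F(E)\ne0$ for some nonempty $E\subseteq S$.

Every coefficient is a multiple of $2^{-s}$, and it vanishes if $E$ contains an irrelevant variable. Estimate the at most $2^u\le\lambda$ coefficients with $E\subseteq S$ to within $2^{-s}/3$, using fresh examples. This identifies the nonzero ones and therefore a relevant variable.

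We discard any output with more than $u$ facilities. When the estimates are accurate, the test never reports an irrelevant variable, even if $b$ is wrong or the algorithm fails. Repetition thus makes the error probability as small as required.

*Step 3: Learning $F$.* We finish as in Mossel et al. (2004). For each assignment to the relevant variables found so far, rejection sampling supplies examples of the restricted function, with expected overhead at most $2^s\le\lambda$. Replace the fixed coordinates by fresh random bits.

A nonconstant $s$-junta takes each value with probability at least $2^{-s}$, so we can test each restriction for constancy. If all are constant, their values determine $F$. Otherwise, Steps 1 and 2 applied to a nonconstant restriction find a new relevant variable. At most $s$ variables are found. A union bound over the polynomially many tests and repetitions gives the stated running time and confidence. $\square$
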